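# A SHORT PROOF OF THE EXCESS RISK BOUND FOR ADAPTIVE KERNEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Adank estimator of Xu, Yu and Zhong predicts by a weighted average of responses, with weights given by a trained neural network. Their main theorem bounds its excess risk by $c(\log n)^2n^{-2\alpha/(d+2\alpha)}$ through the analysis of a U-process of degree three. We give an elementary proof that needs no U-process theory and no imported approximation theorem. Each fitted value is split into the contributions of earlier and of later observations, and one short martingale lemma handles both. The only concentration result we quote is Hoeffding's inequality for independent bounded variables. The proof saves a factor $\log n$ and does not require the predictor to have a density.

## 1 Introduction

A weighted average estimator predicts at a point $x$ by averaging the terms $f(X_i,x)Y_i$, and its accuracy depends on the kernel $f$. Xu et al. [2024] proposed to learn $f$ by least squares over a class of neural networks, and called the method Adank. Their main result is the rate $(\log n)^2n^{-2\alpha/(d+2\alpha)}$, valid when a radial $\alpha$-Hölder kernel reproduces the regression function.

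The difficulty is that the training responses are used twice, as targets and as the values being averaged. The empirical loss is therefore a triple sum, and the usual theory of least squares does not apply directly. Xu et al. [2024] treat this sum as a U-process, study its first-order projection, and bound the higher-order remainder.

We never expand the triple sum. Up to a diagonal term of order $1/n$, the $i$-th fitted value is its population counterpart plus $U_i+V_i$, where $U_i$ involves only the responses before $i$ and $V_i$ only those after $i$. If $\epsilon_i$ denotes the noise, then $\sum_i\epsilon_iU_i$ is a martingale. So is $\sum_i\epsilon_iV_i$ when the sample is read backwards. The lemma needed for ordinary least squares thus also controls the reuse of the sample.

The contributions of this paper are the following.

- We prove an oracle inequality for Adank over any bounded class of kernels with a finite net. It applies to every network architecture.
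- We deduce the main theorem of Xu et al. [2024], with $\log n$ in place of $(\log n)^2$, from a one-line formula for an approximating network.
- The same proof yields their theorems on low-dimensional structure and on classification.

Section 2 discusses earlier work, Section 3 recalls the estimator, Section 4 states the results, and Section 5 concludes. Appendix A contains the entire proof of the main theorem, and Appendix B proves the extensions.

## 2 Related works

**Adank.** The only earlier proof of the theorem known to us is that of Xu et al. [2024]. Our comparison rests on the outline in their Section 5.2, since the version available to us does not include their appendix. That proof combines a risk decomposition, the projection of a U-process with control of its remainder, covering numbers, Bernstein's inequality, and approximation results from the deep learning literature. We keep a covering argument and the final balancing of errors. The projection, the U-process remainder and the external approximation results are no longer needed.

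**Kernel selection and U-statistics.** Lerasle et al. [2016] and Halconruy and Marie [2020] prove oracle inequalities for kernels selected by other criteria. They use exponential inequalities for degenerate U-statistics of order two, such as that of Houdré and Reynaud-Bouret [2003]. Ordering the indices to turn such a statistic into a martingale is a classical idea, used in that work and in Hall [1984]. We borrow this idea but do not need the inequalities.

**Offset inequalities.** Lemma 3 below is the standard exponential supermartingale bound, as in Freedman [1975]. Its use to obtain fast rates, by absorbing a variance term into the risk, follows the offset method of Rakhlin and Sridharan [2014] and Liang et al. [2015].

**Network approximation and covering.** Representing a function by a maximum of translated peaks goes back to McShane [1934], and Bunin [2014] uses concave quadratic peaks. Differences of two maxima of affine functions are studied by Goodfellow et al. [2013] and, quantitatively, by Balázs [2026]. Lemma 2 is a variant of these constructions that preserves the bound on the target. Lemma 1 is the usual discretization of parameters; compare Schmidt-Hieber [2020] and Shen et al. [2021]. Proposition 2 approximates a radial function in two stages, as Eldan and Shamir [2016] do.

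## 3 Method

### 3.1 Notations

**Model.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, with $X\in\mathscr X\subset[0,1]^d$. Write $h_0(x)=\mathbb E(Y\mid X=x)$, $\epsilon=Y-h_0(X)$ and $\epsilon_i=Y_i-h_0(X_i)$. A kernel is a bounded measurable function $f$ on $\mathscr X^2$. It induces the population predictor
$$h_f(x)=\mathbb E[f(X,x)Y].$$

**Norms and nets.** We write $\|\cdot\|$ for the norm of $L_2(\mathbb P_X)$, $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the supremum norm. A $\delta$-net of a class $\mathcal F$ is a subset $\mathcal G\subset\mathcal F$ such that every member of $\mathcal F$ is within $\delta$ of a member of $\mathcal G$ in supremum norm.

### 3.2 Adank

Split the indices into $\mathscr I_1=\{1,\dots,n_1\}$ and its complement $\mathscr I_2$, of size $n_2=n-n_1$. Given a class $\mathcal F$ of kernels, let $\hat f$ be any measurable minimizer over $\mathcal F$ of
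$$\hat{\mathcal L}(f)=\frac1{n_1}\sum_{i\in\mathscr I_1}\Big[Y_i-\frac1{n_1}\sum_{j\in\mathscr I_1}f(X_j,X_i)Y_j\Big]^2 .$$
The final predictor and its excess risk are
$$\hat h(x)=\frac1{n_2}\sum_{i\in\mathscr I_2}\hat f(X_i,x)Y_i,\qquad R^r(\hat f)=\mathbb E[Y-\hat h(X)]^2-\mathbb E\epsilon^2=\mathbb E\|\hat h-h_0\|^2 .$$

## 4 Theory

### 4.1 Neural Network

We use the networks of Xu et al. [2024], which follow Shen et al. [2021]. They have the form
$$f=\psi_L\circ\sigma_{L-1}\circ\psi_{L-1}\circ\cdots\circ\sigma_1\circ\psi_1 .$$
Each $\psi_l$ is a fully connected or convolutional affine map, so every entry of its matrix and of its bias is either zero or a parameter. Each $\sigma_l$ is the ReLU or max pooling, which takes maxima over prescribed sets of coordinates.

Fix an architecture with $N$ parameters in which every $\psi_l$ has input dimension at most $M$, and let $B_a,B_u\ge1$. The class $\mathcal F_{CNN}$ consists of the networks on $\mathscr X^2$ such that $\|f\|_\infty\le B_u$ and, in each layer, the Frobenius norms of the weights (or filters) and of the bias sum to at most $B_a$. Adank is trained over the symmetrized class
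$$\mathcal F^s_{CNN}=\big\{(x,y)\mapsto\tfrac12[f(x,y)+f(y,x)]:f\in\mathcal F_{CNN}\big\}.$$

The statement of Theorem 1 in Xu et al. [2024] leaves the size of the network and the envelope $B_u$ implicit. We treat $B_u$ as a fixed constraint, as above; clipping the output at $\pm B_u$ instead would change none of the proofs. We first bound the risk for every architecture and then specify one that attains the rate.

**Lemma 1.** *Let $K=(M+1)B_a$. For every integer $m\ge1$, the class $\mathcal F^s_{CNN}$ has a $1/m$-net $\mathcal G$ with $\log|\mathcal G|\le N(\log m+4L\log K)$.*

The *pooling architecture of size $J$* applies $2J$ filters of length $2d$ to the input $(x,y)$, max-pools the results in two groups of $J$, and ends with an affine map $\mathbb R^2\to\mathbb R$. It has $L=2$, $M=2d$ and $N=2J(2d+1)+3$.

**Lemma 2.** *Let $P:\mathbb R^{2d}\to\mathbb R^D$ be linear with $P(\mathscr X^2)\subset[-1,1]^D$. Let $g_0$ be a symmetric kernel with $\|g_0\|_\infty\le B_0\le B_u$ and*
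$$|g_0(w)-g_0(w')|\le\lambda\|Pw-Pw'\|_2^\alpha,\qquad w,w'\in\mathscr X^2. \tag{1}$$
*There is a constant $C_0=C_0(B_0,P)$ with the following property. For every integer $k\ge1$, the pooling architecture of size $k^D$ with $B_a\ge C_0k^{2+D/2}$ has a member $f\in\mathcal F^s_{CNN}$ such that $\|f-g_0\|_\infty\le\lambda(\sqrt{8D}/k)^\alpha$.*

### 4.2 Regression

Fix $\lambda,\alpha>0$ and $1\le B_0\le B_u$. The following conditions are contained in Assumptions 1, 3 and 4 of Xu et al. [2024]. We need neither their Assumption 2, that $X$ has a density, nor constancy of the noise variance.

**Assumption 1.** *There is a kernel $g_0$ with $\|g_0\|_\infty\le B_0$ and $h_{g_0}(X)=h_0(X)$ almost surely.*

**Assumption 2.** *$|Y|\le B_0$.*

**Assumption 3.** *$g_0(x,y)=g_0^\dagger(\|x-y\|_2)$, where $|g_0^\dagger(s)-g_0^\dagger(t)|\le\lambda|s-t|^\alpha$ on $[0,2\sqrt d]$.*

All of the probability in the argument is in the next statement.

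**Proposition 1.** *Suppose Assumption 2 holds. Let $\mathcal F$ be a class of kernels bounded by $B\ge1$, with a finite $1/n_1$-net $\mathcal G$. Then*
$$R^r(\hat f)\le6\inf_{f\in\mathcal F}\|h_f-h_0\|^2+B_0^2B^2\Big(\frac{422\log(2e|\mathcal G|)}{n_1}+\frac1{n_2}\Big).$$

Under Assumptions 1 and 2 we have $\|h_f-h_0\|\le B_0\|f-g_0\|_\infty$. Hence Lemma 1 and Proposition 1 give, for every architecture and every split,
$$R^r(\hat f)\le c\,B_0^2B_u^2\Big(\inf_{f\in\mathcal F^s_{CNN}}\|f-g_0\|_\infty^2+\frac{NL\log(n_1K)}{n_1}+\frac1{n_2}\Big), \tag{2}$$
where $c$ is an absolute constant. Balancing the three terms gives the main theorem.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\beta=2\alpha/(d+2\alpha)$, $n_2=\lceil n^\beta\rceil$ and $n_1=n-n_2$. Use the pooling architecture of size $\lceil n^{1/(d+2\alpha)}\rceil^d$ with $B_a=n^3$. Then, for all sufficiently large $n$,*
$$R^r(\hat f)\le C(\log n)\,n^{-2\alpha/(d+2\alpha)},$$
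*where $C$ depends only on $d,\alpha,\lambda,B_0,B_u$. In particular, $R^r(\hat f)\le(\log n)^2n^{-2\alpha/(d+2\alpha)}$ for all sufficiently large $n$.*

The last assertion is Theorem 1 of Xu et al. [2024], with universal constant $1$. The proof uses Assumption 3 only to obtain symmetry and (1), so it also gives the following.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and that $g_0$ is symmetric and satisfies (1) with $P$ as in Lemma 2. Then Theorem 1 holds with $D$ in place of $d$ in the split, the network size and the rate. The constants may also depend on $P$.*

Theorem 2 of Xu et al. [2024] is the case $P(x,y)=(Ax,Ay)\in[0,1]^{d_\delta}$, with $D=d_\delta$.

Pooling gives the shortest proof, but a plain ReLU network also works.

**Proposition 2.** *Suppose Assumptions 1–3 hold. Use the fully connected ReLU architecture with hidden widths $(2dk,1,k)$, where $k=\lceil(n/\log n)^{1/(1+2\alpha)}\rceil$, and let $B_a=n^3$. For all sufficiently large $n$ and $1\le n_2\le n/2$,*
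$$R^r(\hat f)\le C\Big[\Big(\frac{\log n}{n}\Big)^{2\alpha/(1+2\alpha)}+\frac1{n_2}\Big],$$
*where $C$ depends only on $d,\alpha,\lambda,B_0,B_u$.*

Taking $n_2=\lceil n^\beta\rceil$ recovers the bound of Theorem 1. Taking $n_2=\lfloor n/2\rfloor$ gives an exponent free of $d$. Thus, for $d\ge2$, the rate $n^{-\beta}$ is not minimax under the radial assumption.

### 4.3 Classification

Let $Y\in\{-1,1\}$. Since $(1-Yt)^2=(Y-t)^2$, the least squares surrogate loss of the weighted average is again $\hat{\mathcal L}$. Let $R_0(\mathscr C_{\hat h})$ be the expected excess misclassification probability of $\mathscr C_{\hat h}=\operatorname{sgn}\hat h$.

**Theorem 3.** *Suppose Assumption 1 holds with a symmetric kernel $g_0$ that is $\alpha$-Hölder on $\mathscr X^2$. Choose the network and the split as in Theorem 2 with $D=2d$. Then, for all sufficiently large $n$ and a constant $C$ independent of $n$,*
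$$R_0(\mathscr C_{\hat h})\le C(\log n)^{1/2}n^{-\alpha/(2d+2\alpha)} .$$

This is the bound in Theorem 3 of Xu et al. [2024], with $(\log n)^{1/2}$ in place of $(\log n)^2$.

## 5 Conclusion

The excess risk of Adank can be bounded with the tools of ordinary least squares, once each fitted value is split into its earlier and later contributions. The resulting oracle inequality uses only boundedness and a finite net, so it also applies to kernel classes other than neural networks.

## Appendix A: Proof of the Main Theorem

### A.1 A Martingale Lemma

**Lemma 3.** *For each $g$ in a finite set $\mathcal G$, let $\xi_1(g),\dots,\xi_m(g)$ be martingale differences for a filtration $(\mathscr A_i)$, with $|\xi_i(g)|\le b$. Put $s_i(g)=\mathbb E[\xi_i(g)^2\mid\mathscr A_{i-1}]$. Then every random element $\hat g$ of $\mathcal G$ satisfies*
$$\mathbb E\sum_{i=1}^m\xi_i(\hat g)\le\frac1b\,\mathbb E\sum_{i=1}^ms_i(\hat g)+b\log|\mathcal G| .$$

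*Proof.* Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb E[e^{\xi_i(g)/b}\mid\mathscr A_{i-1}]\le e^{s_i(g)/b^2}$. By successive conditioning, $Z_g=\sum_i[\xi_i(g)/b-s_i(g)/b^2]$ satisfies $\mathbb Ee^{Z_g}\le1$. Jensen's inequality gives $\exp(\mathbb EZ_{\hat g})\le\sum_g\mathbb Ee^{Z_g}\le|\mathcal G|$. ∎

### A.2 Proof of Proposition 1

Dividing the responses by $B_0$ does not change $\hat f$, so assume $|Y|\le1$. Write
$$m=n_1,\qquad r_f=h_f-h_0,\qquad\kappa=B^2\log(2e|\mathcal G|)/m .$$
Then $|r_f|\le2B$, $|\epsilon|\le2$, $\mathbb E(\epsilon^2\mid X)\le1$ and $B^2/m\le\kappa$. All indices run over $\{1,\dots,m\}$. Let $\hat g$ be a member of $\mathcal G$ within $1/m$ of $\hat f$.

**Step 1: splitting the fitted values.** Define
$$U_i(f)=\frac1m\sum_{j<i}\big[f(X_j,X_i)Y_j-h_f(X_i)\big],\qquad V_i(f)=\frac1m\sum_{j>i}\big[f(X_j,X_i)Y_j-h_f(X_i)\big].$$
If we replace the diagonal term $f(X_i,X_i)Y_i$ by $h_f(X_i)$, the $i$-th fitted value becomes $h_f(X_i)+U_i(f)+V_i(f)$. It moves by at most $2B/m$ and stays in $[-B,B]$, where $t\mapsto(Y_i-t)^2$ is $4B$-Lipschitz. Therefore
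$$Q(f)=\frac1m\sum_i\Big\{\big[\epsilon_i-r_f(X_i)-U_i(f)-V_i(f)\big]^2-\epsilon_i^2\Big\}$$
is within $8\kappa$ of $\hat{\mathcal L}(f)-\frac1m\sum_i\epsilon_i^2$.

Fix $f\in\mathcal F$. The same Lipschitz bound gives $\hat{\mathcal L}(\hat g)\le\hat{\mathcal L}(\hat f)+4\kappa\le\hat{\mathcal L}(f)+4\kappa$, so $Q(\hat g)\le Q(f)+20\kappa$. Given $(X_i,Y_i)$, the sum $U_i(f)+V_i(f)$ has mean zero and variance at most $B^2/m$. Hence $\mathbb EQ(f)\le\|r_f\|^2+\kappa$, and
$$\mathbb EQ(\hat g)\le\|r_f\|^2+21\kappa. \tag{3}$$

For $g\in\mathcal G$, put $\xi_i(g)=\|r_g\|^2-r_g(X_i)^2+6\epsilon_ir_g(X_i)$. The inequality $r^2\le3[(r+u+v)^2+u^2+v^2]$, applied for each $i$, yields
$$\|r_g\|^2\le3Q(g)+\frac1m\sum_i\xi_i(g)+\frac3m\sum_i\big[U_i(g)^2+2\epsilon_iU_i(g)\big]+\frac3m\sum_i\big[V_i(g)^2+2\epsilon_iV_i(g)\big]. \tag{4}$$
We bound the expectations of the three sums at $g=\hat g$.

**Step 2: the independent sum.** For fixed $g$, the $\xi_i(g)$ are independent, centered and bounded by $28B^2$, and
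$$\mathbb E\xi_i(g)^2\le\mathbb E\big[r_g(X)^2(r_g(X)-6\epsilon)^2\big]\le(4B^2+36)\|r_g\|^2\le40B^2\|r_g\|^2 .$$
Lemma 3 with $b=80B^2$ gives
$$\mathbb E\,\frac1m\sum_i\xi_i(\hat g)\le\frac12\mathbb E\|r_{\hat g}\|^2+80\kappa. \tag{5}$$

**Step 3: the forward and backward sums.** Hoeffding's inequality [Hoeffding, 1963] states that a sum $S$ of at most $m$ independent variables with values in $[-B,B]$ satisfies $\mathbb P(|S-\mathbb ES|>s)\le2e^{-s^2/(2mB^2)}$. Apply it to $mU_i(g)$ conditionally on $X_i$, and take a union bound over $\mathcal G$. This gives
$$\mathbb EU_i(\hat g)^2\le\int_0^\infty\min\big\{1,\,2|\mathcal G|e^{-mt/(2B^2)}\big\}\,dt=2\kappa .$$

Let $\mathscr A_i=\sigma(X_1,\dots,X_m,Y_1,\dots,Y_i)$. For fixed $g$, the variable $U_i(g)$ is $\mathscr A_{i-1}$-measurable. So the products $\epsilon_iU_i(g)$ are martingale differences, bounded by $4B$, with conditional second moments at most $U_i(g)^2$. Lemma 3 with $b=4B$ gives $\mathbb E\frac1m\sum_i\epsilon_iU_i(\hat g)\le\kappa/2+4\kappa$. Thus
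$$\mathbb E\,\frac1m\sum_i\big[U_i(\hat g)^2+2\epsilon_iU_i(\hat g)\big]\le11\kappa. \tag{6}$$
Reading the sample in reverse order proves (6) for $V_i$.

**Step 4: conclusion.** Insert (3), (5) and both versions of (6) into (4):
$$\mathbb E\|r_{\hat g}\|^2\le3\|r_f\|^2+\tfrac12\mathbb E\|r_{\hat g}\|^2+(63+80+66)\kappa .$$
Since $\|r_{\hat f}\|^2\le\|r_{\hat g}\|^2+4B/m$, it follows that $\mathbb E\|r_{\hat f}\|^2\le6\|r_f\|^2+422\kappa$.

Given the first subsample, $\hat h(x)$ is an average of $n_2$ independent variables bounded by $B$, with mean $h_{\hat f}(x)$. Hence $R^r(\hat f)\le\mathbb E\|r_{\hat f}\|^2+B^2/n_2$. Take the infimum over $f$ and undo the scaling. ∎

### A.3 Proof of Lemma 1

All parameters lie in $[-B_a,B_a]$. The ReLU and max pooling fix the origin and are $1$-Lipschitz for the supremum norm. By induction, the output of layer $l$ is bounded by $K^l$. If every parameter changes by at most $\eta$ within $[-B_a,B_a]$, the change $e_l$ in that output satisfies $e_0=0$ and
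$$e_l\le MB_ae_{l-1}+\eta(MK^{l-1}+1)\le Ke_{l-1}+\eta K^l .$$
Hence $e_L\le LK^L\eta$.

Take $\eta=1/(mLK^L)$ and cut $[-B_a,B_a]^N$ into $\lceil2B_a/\eta\rceil^N\le(mK^{4L})^N$ cubes of side at most $\eta$. From each cube that contains the parameters of a member of $\mathcal F_{CNN}$, choose one such member. The chosen networks form a $1/m$-net of $\mathcal F_{CNN}$. Symmetrization does not increase distances, so their symmetrizations form the required net. ∎

### A.4 Proof of Lemma 2

Cut $[-1,1]^D$ into $J=k^D$ cubes of diameter $\rho=2\sqrt D/k$. In each cube that meets $P(\mathscr X^2)$, choose a point $Pw_j$ with $w_j\in\mathscr X^2$, and repeat points if necessary to obtain $J$ of them. Put $\Lambda=2B_0/\rho^2$, $\delta_j(w)=\|Pw-Pw_j\|_2$, and
$$f(w)=\max_j\big\{g_0(w_j)-\Lambda\delta_j(w)^2\big\}-\max_j\big\{-\Lambda\delta_j(w)^2\big\}.$$
Adding $\Lambda\|Pw\|_2^2$ to all $2J$ terms leaves $f$ unchanged and makes each term affine in $w$, with coefficients $O(k^2)$. So $f$ has the pooling architecture of size $J$, and its layers have Frobenius norms $O(k^2\sqrt J)$. The constants depend only on $B_0$ and $P$.

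Fix $w\in\mathscr X^2$, and let the indices $a$ and $b$ attain the first and second maximum. Then $\delta_b\le\rho$, $\delta_b\le\delta_a$, and
$$g_0(w_b)\le f(w)=g_0(w_a)-\Lambda(\delta_a^2-\delta_b^2)\le g_0(w_a).$$
This shows that $|f(w)|\le B_0$. It also shows that $\Lambda(\delta_a^2-\delta_b^2)\le2B_0$, whence $\delta_a^2\le2\rho^2$. By (1), both $g_0(w_a)$ and $g_0(w_b)$ are within $\lambda(\sqrt2\rho)^\alpha$ of $g_0(w)$, and therefore so is $f(w)$. Since $g_0$ is symmetric, the symmetrization of $f$ satisfies the same bound. ∎

### A.5 Proof of Theorem 1

By Assumption 3 and the triangle inequality, $g_0$ is symmetric and satisfies (1) with $P(x,y)=x-y$ and $D=d$.

Let $k=\lceil n^{1/(D+2\alpha)}\rceil$ and $\beta=2\alpha/(D+2\alpha)$. Since $k^{2+D/2}=O(n^{5/2})$, Lemma 2 applies with $B_a=n^3$ for large $n$. The first term in (2) is then $O(k^{-2\alpha})=O(n^{-\beta})$. For large $n$ we also have $n_1\ge n/2$, $L=2$, $\log(n_1K)=O(\log n)$ and $N=O(k^D)=O(n^{1-\beta})$, so the second term is $O(n^{-\beta}\log n)$. The third term is at most $n^{-\beta}$. ∎

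## Appendix B: Proofs of the Extensions

### B.1 Proofs of Theorems 2 and 3

The second paragraph of A.5 proves Theorem 2. For Theorem 3, apply Theorem 2 with $P$ the identity on $\mathbb R^{2d}$. Where $\hat h$ and $h_0$ have different signs, $|h_0|\le|\hat h-h_0|$. Therefore, with the convention $\operatorname{sgn}0=1$,
$$R_0(\mathscr C_{\hat h})=\mathbb E\big[|h_0(X)|\,\mathbf 1\{\operatorname{sgn}\hat h(X)\ne\operatorname{sgn}h_0(X)\}\big]\le\mathbb E|\hat h(X)-h_0(X)|\le R^r(\hat f)^{1/2}.\qquad∎$$

### B.2 Proof of Proposition 2

After truncation we may assume $|g_0^\dagger|\le B_0$. Let $q$ be the piecewise linear interpolant of $t^2$ at the points $j/k$, $-k\le j\le k$. Let $p$ be that of $s\mapsto g_0^\dagger(\sqrt s)$ at the points $dj^2/k^2$, $0\le j\le k$. Set
$$S=\sum_{l=1}^dq(x_l-y_l)\in[0,d],\qquad f(x,y)=p(S).$$
The kernel $f$ is symmetric and bounded by $B_0$.

Since $0\le q(t)-t^2\le1/(4k^2)$, the number $\sqrt S$ is within $\sqrt d/(2k)$ of $\|x-y\|_2$. Moreover, $p(S)$ is a convex combination of two values of $g_0^\dagger$ at points within $\sqrt d/k$ of $\sqrt S$. Hence $\|f-g_0\|_\infty\le\lambda(2\sqrt d/k)^\alpha$.

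A continuous piecewise linear function with knots $t_0<\dots<t_r$ equals a constant plus $\sum_{j<r}c_j(t-t_j)_+$ on $[t_0,t_r]$, where each $|c_j|$ is at most twice the largest absolute slope. Also $S=S_+$. So $f$ is a ReLU network with hidden widths $(2dk,1,k)$. It has $N=O(k)$ parameters, each of size $O(k^2)$, and therefore lies in $\mathcal F^s_{CNN}$ for large $n$. Now (2) gives
$$R^r(\hat f)=O\Big(k^{-2\alpha}+\frac{k\log n}{n}+\frac1{n_2}\Big),$$
and the choice of $k$ completes the proof. ∎
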